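# Global Practical Stability of Nonlinear MPPI for All Time via a Control Lyapunov Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stability certificate for finite-sample Model Predictive Path Integral (MPPI) control that holds for all times and all initial states under Gaussian process noise. It covers unconstrained, globally Lipschitz plants with costs of quadratic type and a global Control Lyapunov Function (CLF) as terminal cost. The weights and the applied input are those of standard MPPI, and the nominal sequence is a warm start built from the CLF feedback. There are three main results. First, the closed loop is practically exponentially stable in mean square for every sample count $M$, temperature $\lambda$ and sampling covariance, with a sampling floor of order $\sqrt{\log M}$. Second, for smooth data satisfying a separation condition and for small $\lambda$, the floor falls to $M^{-1/d}+\sqrt\lambda$ up to logarithmic factors, where $d$ is the dimension of the input sequence. The input then stays close in mean to that of exact MPC at every step after the first. The condition holds for control-affine plants with uniformly invertible drift Jacobian, quadratic input cost and nondegenerate noise. Neither contraction nor a unique minimizer is needed. Third, if exact MPC also contracts and its minimizer at the initial state is unique and nondegenerate, the finite-horizon bound of Yoon and Kim extends to all times. It holds at the nominal rate, without localization or a bad-event floor. We also show that their boundedness assumptions must be dropped for any such result.

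## I. Introduction

MPPI control [1], [2] simulates $M$ randomly perturbed input sequences and averages them with weights proportional to $e^{-J/\lambda}$, where $J$ is the predicted cost. It needs only a simulator, but its closed-loop theory is recent. For nonlinear plants with Gaussian noise, Yoon and Kim [3, Theorem 1] proved that, for $0\le k\le T$,

$$
\mathbb E\big[\|x_k\|\mathbf 1_{\{\tau_R>T\}}\big]\le c\tilde\beta^k\|x_0\|+\frac{c}{1-\tilde\beta}\sqrt{\operatorname{tr}\Sigma_w}+\gamma_Me_M(\eta)+\gamma_\eta\sqrt\eta. \tag{1}
$$

Here $\tau_R$ is the exit time from a compact set chosen in terms of $T$. The error $e_M$, the gain $\gamma_\eta$ and the required sample count depend on that set. The theorem assumes that exact MPC contracts at a rate $\beta\le\tilde\beta$ and has a unique nondegenerate minimizer. It also assumes a small-gain condition and bounded nominal sequences and inputs.

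### Problem Formulation

We ask whether the time window and the compact set can be removed.

> *Can one MPPI controller, with fixed sample count, temperature and covariance, be certified for all times and all initial states, with a sampling error as small as desired?*

With bounded nominal sequences or inputs the answer is no, even for a scalar linear plant. For the problems described in the abstract it becomes yes when the nominal sequence is the warm start of suboptimal MPC.

### Relationship to [3]: Two Additional Difficulties

1. *Far from the origin, the samples miss the optimizer.* MPPI therefore cannot be treated globally as a small perturbation of exact MPC. We use the cost of the nominal sequence as the Lyapunov function instead.
2. *An average of good plans can be a bad plan.* Uniqueness of the minimizer does not help when no sample is near it. We bound the weighted spread of the samples directly, by Gaussian integration by parts in both the sampling noise and the process noise. The resulting identity holds for every finite $M$.

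### Contributions

All results assume a global CLF, Lipschitz dynamics, costs of quadratic type and the warm start of Section III-C.

1. **Stability for every design (Theorem 1).** An explicit mean-square bound holds for all $k$, $x_0$, $M$ and $\lambda$.
2. **A vanishing floor (Theorem 2).** Under smoothness, separation and low temperature, the floor and the deviation from exact MPC are polynomially small in $\lambda$ and $1/M$, uniformly over $k\ge1$. Theorem 3 replaces smoothness and separation by the absence of plateaus in the cost, at the price of a nonexplicit temperature.
3. **Inheritance for all time (Corollary 1).** Under contraction and the uniqueness conditions stated there, (1) holds with $T=\infty$, with $\tilde\beta=\beta$, and without the indicator or the last term.
4. **Limits (Proposition 2).** The boundedness assumptions of [3] cannot be kept, separation cannot simply be deleted, and the exponent $1/d$ is optimal uniformly in $\lambda$.

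### Paper Organization

Section II reviews earlier work, and Section III gives the setting. Section IV contains the results and proofs. Section V discusses their scope, Section VI gives two examples, and Section VII concludes.

## II. Related Work

### A. Closed-Loop Analysis of MPPI

The closest work is [3], together with its finite-horizon linear companion [4]. Lei, Nešić and Pu [5] prove semi-global practical recurrence for disturbance-free plants with compact input sets and a unique minimizer. They allow nonsmooth costs and need no terminal CLF.

Two papers study the warm start itself. Yan [6] designs stabilizing warm-start gains for linear-quadratic problems with infinitely many samples, and bounds a finite-horizon exit probability for finite $M$. Ito, Honda and Wasa [7] show that the zero-padded shift fails on unstable linear plants when the covariance is small. Their modified sampler is locally stable on nonlinear plants with infinitely many samples. None of these papers gives a finite-sample moment bound that is global and uniform in time.

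### B. Approximation Error

The accuracy of exponentially weighted means on a fixed objective is studied in [8]–[10]. The nearest-sample rate $M^{-1/d}$ is classical in quantization [11].

### C. Suboptimal MPC

The shift-and-append argument is standard [12]. Stability from a warm start alone is due to Scokaert, Mayne and Rawlings [13]. Comparing the shifted sequence with the terminal-feedback rollout follows [14], and [15] applies these ideas to a sampling optimizer. Those schemes never increase the cost of the warm start, whereas MPPI can. Theorem 1 adapts their argument, and the work in Theorem 2 is to control this increase. Carrying good samples to the next step is used in [16].

### D. Analytical Tools

Integration by parts against Gibbs weights comes from spin-glass theory [17], [18]. Lemma 4 quantifies the classical link between differentiability of a semiconcave value function and uniqueness of optimal controls [19]. The obstruction to bounded inputs under unbounded noise is known [20].

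## III. Problem Formulation and Assumptions

### A. Preliminaries

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $t_+=\max(t,0)$. Constants $C$ depend on the problem data, including the horizon $N$ and both covariances. They never depend on $M$, $\lambda$, $k$ or $x_0$. We use three standard facts, in which $\zeta\sim\mathcal N(0,I_p)$.

- **(F1)** If $g\ge0$ is differentiable and $\sqrt g$ is $L$-Lipschitz, then $\|\nabla g\|\le2L\sqrt g$.
- **(F2)** $\mathbb E e^{\|\zeta\|^2/4}=2^{p/2}$.
- **(F3)** $\mathbb E\operatorname{div}\phi(\zeta)=\mathbb E\,\zeta^\top\phi(\zeta)$ for every $C^1$ field $\phi$ that, with its derivative, grows at most polynomially.

### B. System and Cost

The plant is

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$

with deterministic $x_0$ and independent $w_k\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succeq0$. Let $d=mN$. For a plan $U=(v_0,\dots,v_{N-1})\in\mathbb R^d$, put $[U]_0=v_0$, $\xi_0=x$ and $\xi_{i+1}=f(\xi_i,v_i)$. Define

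$$J(x,U)=\sum_{i=0}^{N-1}\ell(\xi_i,v_i)+V_f(\xi_N),\qquad W=\sqrt J,\qquad J^*(x)=\min_UJ(x,U).$$

Let $U^*(x)$ be any measurable choice of minimizer. Exact MPC is $\pi^*(x)=[U^*(x)]_0$.

Let $\kappa_f$ be the CLF feedback of Assumption 1 below. The plan generated from $x$ by $v_i=\kappa_f(\xi_i)$ is $U^\kappa(x)$. The shifted plan is

$$S(x,U)=(v_1,\dots,v_{N-1},\kappa_f(\xi_N)).$$

### C. MPPI Control Law

Fix $M\ge1$, $\lambda>0$ and $\Sigma=I_N\otimes\Sigma_\epsilon\succ0$. At time $k$ the controller holds a nominal sequence $\bar U_k$. It draws fresh independent $\mathcal E^j\sim\mathcal N(0,\Sigma)$, $j=1,\dots,M$, and computes

$$U^j=\bar U_k+\mathcal E^j,\qquad p_j=\frac{e^{-J(x_k,U^j)/\lambda}}{\sum_ie^{-J(x_k,U^i)/\lambda}},\qquad \hat U_k=\sum_jp_jU^j,\qquad u_k=[\hat U_k]_0.$$

This is the control law of [3]. Write $\langle g\rangle=\sum_jp_jg(U^j)$, and let $U_k^\circ$ be one of the samples, drawn with probabilities $p_j$.

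The plan carried forward is

$$\tilde U_k=\Pi\hat U_k+(I-\Pi)U_k^\circ.$$

We allow two choices of $\Pi$, and both give $[\tilde U_k]_0=u_k$.

- The *averaged plan* has $\Pi=I$, so $\tilde U_k=\hat U_k$ as usual.
- The *resampled plan* has $\Pi$ equal to the orthogonal projection onto the first block.

**Warm start.** Let $y_{k+1}=f(x_k,u_k)$ be the predicted state. Then $\bar U_{k+1}$ is whichever of $S(x_k,\tilde U_k)$ and $U^\kappa(y_{k+1})$ has the smaller cost $J(y_{k+1},\cdot)$. Set $y_0=x_0$, $w_{-1}=0$ and $\bar U_0=U^\kappa(x_0)$.

Let $\mathcal H_k$ be generated by $w_0,\dots,w_{k-2}$ and all of the controller's draws before time $k$. Let $\mathcal F_k$ also include $w_{k-1}$. Then $(y_k,\bar U_k)$ is $\mathcal H_k$-measurable, and $x_k=y_k+w_{k-1}$ with $w_{k-1}$ independent of $\mathcal H_k$.

Put $G_k=\max_j\|\mathcal E^j\|$. By (F2) and Jensen's inequality,

$$\mathbb Ee^{G_k^2/(4\|\Sigma_\epsilon\|)}\le2^{d/2}M,\qquad \mathbb EG_k^2\le2\|\Sigma_\epsilon\|(d+2\log M). \tag{2}$$

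### D. Assumptions

**Assumption 1 (CLF terminal cost).** There are $\bar q>0$ and a measurable feedback $\kappa_f$, available to the controller, such that for all $x$,

$$V_f(f(x,\kappa_f(x)))+\ell(x,\kappa_f(x))\le V_f(x)\le\bar q\|x\|^2.$$

**Assumption 2 (Lipschitz data).** The costs are nonnegative, and $f$, $\sqrt\ell$ and $\sqrt{V_f}$ are globally Lipschitz. Also $\ell(x,u)\ge q\|x\|^2+r\|u\|^2$ with $r>0$ and $0<q<\bar q$.

Positive definite quadratic costs meet these conditions on $\ell$ and $V_f$, but convexity is not required. The next two assumptions are needed only for the quantitative vanishing floor.

**Assumption 3 (Smoothness).** The maps $f$, $\ell$ and $V_f$ are $C^2$ with bounded second derivatives.

**Assumption 4 (Separation).** There are $K,\nu\ge0$ such that, for all $x,U,U'$,

$$\|\Pi(U-U')\|\le K\big(1+W(x,U)+W(x,U')\big)^\nu\,\mathcal D,$$

where

$$\mathcal D=\|\nabla_UJ(x,U)\|+\|\nabla_UJ(x,U')\|+\big\|\Sigma_w^{1/2}\big(\nabla_xJ(x,U)-\nabla_xJ(x,U')\big)\big\|.$$

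Thus several stationary plans may exist, provided their costs respond differently to the process noise.

**Proposition 1 (Sufficient conditions).** Let Assumptions 1–3 hold.

(a) If $J(x,\cdot)$ is strongly convex uniformly in $x$, then Assumption 4 holds with $\nu=0$ for both plans and any $\Sigma_w$.

(b) Let $f(x,u)=f_0(x)+Bu$ and $\ell(x,u)=\ell_0(x)+u^\top Ru$ with $R\succ0$. Let $\Sigma_w\succ0$, and let $A(x)=\partial f_0/\partial x$ have a uniformly bounded inverse. Then Assumption 4 holds with $\nu=0$ for the resampled plan and $\nu=N-1$ for the averaged plan.

*Proof.* Part (a) follows from strong monotonicity of $\nabla_UJ$. For (b), define the costates

$$\psi_N=\nabla V_f(\xi_N),\qquad\psi_i=\nabla\ell_0(\xi_i)+A(\xi_i)^\top\psi_{i+1}.$$

Then $\nabla_xJ=\psi_0$ and $\nabla_{v_i}J=2Rv_i+B^\top\psi_{i+1}$. By (F1), $\|\psi_i\|\le CW$. Mark quantities belonging to $U'$ with a prime, and set

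$$D_i=\|\psi_{i+1}-\psi'_{i+1}\|+\|v_i-v_i'\|+\|\xi_{i+1}-\xi'_{i+1}\|.$$

Subtracting the two costate equations gives

$$A(\xi_i)^\top(\psi_{i+1}-\psi'_{i+1})=\psi_i-\psi_i'-\big[\nabla\ell_0(\xi_i)-\nabla\ell_0(\xi_i')\big]-\big[A(\xi_i)-A(\xi_i')\big]^\top\psi'_{i+1}.$$

This bounds $\psi_{i+1}-\psi'_{i+1}$. The formula for $\nabla_{v_i}J$ then bounds $v_i-v_i'$, and the dynamics bound $\xi_{i+1}-\xi_{i+1}'$.

For $i=0$ both brackets vanish and $\|\psi_0-\psi_0'\|\le C\mathcal D$, so $D_0\le C\mathcal D$. For $i\ge1$ we get $D_i\le C(1+W')D_{i-1}+C\mathcal D$. Hence $D_i\le C(1+W')^i\mathcal D$, which gives both claims. ∎

Every control-affine plant that is globally Lipschitz in $x$ uniformly in $u$, as in [3], has a constant input matrix. The invertibility in (b) holds for Euler discretizations of Lipschitz vector fields with a small step.

## IV. Main Results

Lemmas 1–4 concern one MPPI update. They bound the cost of a weighted draw, its distance from the average, and its distance from exact MPC. Lemma 5 gives the recursion that carries these bounds through time.

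### A. Finite-Sample Estimates

**Lemma 1 (Cost regularity).** Under Assumptions 1 and 2, $W$ is Lipschitz in $(x,U)$ with some constant $\Lambda\ge\sqrt q$, and

$$J(x,U)\ge q\|x\|^2+r\|U\|^2,\qquad J^*(x)\le J(x,U^\kappa(x))\le\bar q\|x\|^2, \tag{3}$$

$$J\big(f(x,v_0),S(x,U)\big)\le J(x,U)-q\|x\|^2. \tag{4}$$

If Assumption 3 also holds, then $\|\nabla J\|\le2\Lambda W$ and $\|\nabla^2J\|\le C(1+W)$. Moreover, for all $h\in\mathbb R^{n+d}$,

$$J\big((x,U)+h\big)\le J(x,U)+\nabla J(x,U)^\top h+C\big(1+W(x,U)\big)\|h\|^2. \tag{5}$$

*Proof.* Each $\xi_i$ is Lipschitz in $(x,U)$, and $W$ is the Euclidean norm of the vector with entries $\sqrt{\ell(\xi_i,v_i)}$ and $\sqrt{V_f(\xi_N)}$. So $W$ is Lipschitz. The lower bound in (3) comes from Assumption 2. Summing Assumption 1 along $U^\kappa(x)$ gives the upper bound, and applying it at $\xi_N$ gives (4).

Under Assumption 3, each $\xi_i$ has bounded first and second derivatives. The chain rule and (F1) give the two derivative bounds. For $\|h\|\le1$, (5) is Taylor's formula. For $\|h\|>1$, the remainder is at most $4\Lambda W\|h\|+\Lambda^2\|h\|^2$, because $W$ is Lipschitz. ∎

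We fix the constants

$$\rho=\sqrt{1-q/\bar q},\qquad\gamma=\frac{2\Lambda}{\sqrt q\,\rho(1-\rho)},\qquad\chi=\frac{\rho(1-\rho)}{4\Lambda}.$$

For $0<\theta\le1/d$ and $\lambda\le1/2$, put

$$\varepsilon_\theta=M^{-\theta}+\sqrt{\lambda\log(1/\lambda)}<2.$$

**Lemma 2 (Cost of a weighted draw).** Let Assumptions 1 and 2 hold and $\lambda\le1/2$. Fix a state $x$, a nominal sequence $\bar U$ and a plan $V$, and put $z=\Sigma^{-1/2}(V-\bar U)$. Then, with $C$ depending also on $\theta$,

$$\mathbb E\big(W(x,U^\circ)-W(x,V)\big)_+^2\le Ce^{2\theta\|z\|^2}\varepsilon_\theta^2. \tag{6}$$

If Assumption 3 holds and $V=U^*(x)$, then

$$\mathbb E\big[J(x,U^\circ)-J^*(x)\big]\le C(1+\|x\|)e^{2\theta\|z\|^2}\varepsilon_\theta^2. \tag{7}$$

*Proof. Step 1: the nearest of $b$ samples.* Let $\zeta^j=\Sigma^{-1/2}\mathcal E^j$, $D_b=\min_{j\le b}\|\zeta^j-z\|$ and $a=e^{-\|z\|^2/2}$. Shifting the Gaussian density and using the symmetry of the ball gives

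$$\Pr(\|\zeta^1-z\|\le t)\ge a\Pr(\|\zeta^1\|\le t)\ge c_dat^d\qquad(t\le1) \tag{8}$$

for some $c_d\in(0,1]$. Hence

$$\mathbb E\min(D_b^2,1)\le\int_0^\infty2te^{-c_dabt^d}\,dt=C(ab)^{-2/d}.$$

Separating the first sample from the others,

$$\mathbb E\big[D_b^2\mathbf 1_{\{D_b>1\}}\big]\le(d+\|z\|^2)e^{-c_da(b-1)}\le C(1+\|z\|^2)(ab)^{-2/d}.$$

Also $\mathbb ED_b^2\le d+\|z\|^2$. Since $\min(1,s^{-2/d})\le s^{-2\theta}$ for $s>0$, we obtain $\mathbb ED_b^2\le Ce^{2\theta\|z\|^2}b^{-2\theta}$.

*Step 2: the free energy.* Write $J_j=J(x,U^j)$ and

$$F=-\lambda\log\Big(\frac1M\sum_je^{-J_j/\lambda}\Big)\ge0.$$

Take $b=\min\{M,\lceil\lambda^{-1/(2\theta)}\rceil\}$ and form $\lfloor M/b\rfloor\ge M/(2b)$ disjoint groups of $b$ samples. Let $\mathcal A$ contain, from each group, the index minimizing $\|\zeta^j-z\|$. Dropping the other terms in $F$ and applying Jensen's inequality gives

$$F\le\frac1{|\mathcal A|}\sum_{j\in\mathcal A}J_j+\lambda\log(2b). \tag{9}$$

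Put $D^2=|\mathcal A|^{-1}\sum_{j\in\mathcal A}\|U^j-V\|^2$. By Step 1 and the choice of $b$,

$$\mathbb ED^2+\lambda\log(2b)+\lambda\le Ce^{2\theta\|z\|^2}\varepsilon_\theta^2. \tag{10}$$

*Step 3: the draw.* Since $p_je^{(J_j-F)/\lambda}=1/M$ and $t_+\le e^t$, we have $\langle(J-F)_+\rangle\le\lambda$. Furthermore $(W-\sqrt F)_+^2\le(J-F)_+$, and (9) gives

$$\sqrt F\le W(x,V)+\Lambda D+\sqrt{\lambda\log(2b)}.$$

With (10), this proves (6). If $V=U^*(x)$, then (5) gives $J_j-J^*(x)\le C(1+\|x\|)\|U^j-V\|^2$. Combining $\langle J\rangle\le F+\lambda$ with (9) and (10) proves (7). ∎

The next lemma is the main estimate. Define

$$Z_k=W(y_k,\bar U_k),\qquad\Delta_k=\|\tilde U_k-U_k^\circ\|=\|\Pi(\hat U_k-U^\circ_k)\|,\qquad\tilde\lambda=\lambda\log^\nu(M/\lambda).$$

**Lemma 3 (Spread of the weighted samples).** Let Assumptions 1–4 hold and $\lambda\le1/2$. For every $M\ge1$ and $k\ge1$,

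$$\mathbb E\big[(\Delta_k-\chi Z_k)_+^2\mid\mathcal H_k\big]\le C\tilde\lambda(1+Z_k)^2.$$

*Proof.* Condition on $\mathcal H_k$ and drop time indices. We may write $x=y+w$ with $w=\Sigma_w^{1/2}\zeta^0$, and $U^j=\bar U+\Sigma^{1/2}\zeta^j$. Here $\zeta^0,\dots,\zeta^M$ are independent standard Gaussian vectors. A subscript $j$ denotes evaluation at $(x,U^j)$.

*Step 1: two identities.* Put $g_j=\Sigma^{1/2}\nabla_UJ_j$, $h_j=\Sigma_w^{1/2}\nabla_xJ_j$ and $\bar h=\sum_jp_jh_j$. Then

$$\nabla_{\zeta^j}p_j=-\lambda^{-1}p_j(1-p_j)g_j,\qquad\nabla_{\zeta^0}p_j=-\lambda^{-1}p_j(h_j-\bar h).$$

Apply (F3) to $p_jg_j$ in the variable $\zeta^j$ and sum over $j$. Then apply it to $\bar h$ in the variable $\zeta^0$. Lemma 1 supplies the growth condition. The results are

$$\mathbb E\sum_jp_j(1-p_j)\|g_j\|^2=\lambda\,\mathbb E\sum_jp_j\Big[\operatorname{tr}(\Sigma\nabla_U^2J_j)-(U^j-\bar U)^\top\nabla_UJ_j\Big], \tag{11}$$

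$$\mathbb E\sum_jp_j\|h_j-\bar h\|^2=\lambda\,\mathbb E\sum_jp_j\Big[\operatorname{tr}(\Sigma_w\nabla_x^2J_j)-w^\top\nabla_xJ_j\Big]. \tag{12}$$

*Step 2: a bound independent of $M$.* By (3), $\|U^j-\bar U\|\le r^{-1/2}(W_j+Z)$. By Lemma 1, each bracket is therefore at most $C(1+Z^2+\|w\|^2+J_j)$.

Inequality (6) with $V=\bar U$, together with $W(x,\bar U)\le Z+\Lambda\|w\|$, gives $\mathbb E\langle J\rangle\le C(1+Z)^2$. Let $\Theta$ be the sum of the two random quantities on the left of (11) and (12). Then

$$\mathbb E\Theta\le C\lambda(1+Z)^2. \tag{13}$$

*Step 3: from gradients to plans.* We have

$$\sum_{i\ne j}p_ip_j\|g_j\|^2=\sum_jp_j(1-p_j)\|g_j\|^2,\qquad\sum_{i\ne j}p_ip_j\|h_i-h_j\|^2=2\sum_jp_j\|h_j-\bar h\|^2.$$

Assumption 4 therefore gives

$$\mathbb E[\Delta^2\mid\zeta^0,\dots,\zeta^M]=\frac12\sum_{i\ne j}p_ip_j\|\Pi(U^i-U^j)\|^2\le C\big(1+\max_jW_j\big)^{2\nu}\Theta. \tag{14}$$

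For $\nu=0$, (13) and (14) finish the proof.

*Step 4: truncation for $\nu>0$.* Let $Y=G+\|w\|$, so that $\Delta\le2Y$ and $W_j\le Z+\Lambda Y$. By (2) and (F2), $\mathbb Ee^{Y^2/C_0}\le C_0M$ for some $C_0\ge1$. Put $t^2=2C_0\log(M/\lambda)$. Then

$$\mathbb E\big[Y^2\mathbf 1_{\{Y>t\}}\big]\le2C_0e^{-t^2/(2C_0)}\,\mathbb Ee^{Y^2/C_0}\le2C_0^2\lambda.$$

So the event $\{Y>t\}$ contributes at most $C\lambda\le C\tilde\lambda$. On $\{Y\le t\}$ there are two cases. If $\chi Z\ge2t$, then $(\Delta-\chi Z)_+=0$. Otherwise $1+\max_jW_j\le Ct$, and (13) and (14) give the bound. ∎

**Lemma 4 (Near-optimal plans).** Let Assumptions 1–4 hold and $0<t\le1$. There is a function $H_t\ge0$ such that, for all $x$, $U$ and $y$,

$$\|[U]_0-\pi^*(x)\|\le C(1+\|x\|)^{\nu+1}\,\frac{J(x,U)-J^*(x)}t+H_t(x),$$

$$\mathbb EH_t(y+w)\le Ct(1+\|y\|)^{\nu+2},\qquad w\sim\mathcal N(0,\Sigma_w).$$

The constant $C$ does not depend on $t$.

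*Proof.* Put $L=1+\|x\|$, $U^*=U^*(x)$ and $\delta=J(x,U)-J^*(x)$. If $\delta>1$, then (3) gives $\|U-U^*\|\le C(\|x\|+\sqrt\delta)\le CL\delta$, which suffices.

Let $\delta\le1$. Then (5) holds at $(x,U)$ and at $(x,U^*)$ with remainder $C_1L\|h\|^2$, for a constant $C_1$. Minimizing its right side over perturbations of $U$ gives

$$\|\nabla_UJ(x,U)\|\le2\sqrt{C_1L\delta}\le C_1Lt+\delta/t.$$

Also $\nabla_UJ(x,U^*)=0$.

Let $s_l$ be the $l$th column of $\Sigma_w^{1/2}$, and define

$$A_l(x)=2J^*(x)-J^*(x+ts_l)-J^*(x-ts_l)+2C_1Lt^2\|s_l\|^2.$$

Apply (5) at $(x,U)$ with $h=(\pm ts_l,0)$ and at $(x,U^*)$ with $h=(\mp ts_l,0)$. Adding the two inequalities and using $J^*\le J$ yields

$$t\,\big|s_l^\top\big(\nabla_xJ(x,U)-\nabla_xJ(x,U^*)\big)\big|\le\delta+A_l(x).$$

Taking $U=U^*$ shows that $A_l\ge0$. Assumption 4 now gives the first claim with $H_t=CL^\nu(Lt+t^{-1}\sum_lA_l)$.

For the second claim, write $w=\Sigma_w^{1/2}\zeta$ and let $\varphi_i$ be the density of $\mathcal N(0,iI_n)$. Since $(1+\|\zeta\|)^\nu\varphi_1\le C\varphi_2$ and $A_l\ge0$,

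$$\mathbb E\big[L^\nu A_l(y+w)\big]\le C(1+\|y\|)^\nu\int A_l(y+\Sigma_w^{1/2}\zeta)\,\varphi_2(\zeta)\,d\zeta.$$

A change of variables moves the second difference from $J^*$ onto $\varphi_2$. A second difference of $\varphi_2$ with step $t\le1$ is at most $Ct^2\varphi_4$ in absolute value. Since $0\le J^*(x)\le\bar q\|x\|^2$, the integral is at most $Ct^2(1+\|y\|)^2$. ∎

### B. Telescoping Decrease Under the Warm Start

**Lemma 5.** Let Assumptions 1 and 2 hold, and put $a_k=\big(W(x_k,\tilde U_k)-W(x_k,\bar U_k)\big)_+$. For all $k\ge0$, we have $\sqrt q\|y_k\|\le Z_k\le\sqrt{\bar q}\|y_k\|$ and

$$Z_{k+1}\le\rho Z_k+\rho^{-1}\big(2\Lambda\|w_{k-1}\|+a_k\big). \tag{15}$$

*Proof.* The bounds on $Z_k$ follow from (3) and the comparison with $U^\kappa(y_k)$. The comparison with the shifted plan and (4) give

$$Z_{k+1}^2+q\|x_k\|^2\le J(x_k,\tilde U_k).$$

Put $\alpha=\sqrt{q/\bar q}$, so that $\rho^2+\alpha^2=1$. By the Cauchy–Schwarz inequality,

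$$\rho Z_{k+1}+\alpha\sqrt q\|x_k\|\le W(x_k,\tilde U_k)\le Z_k+\Lambda\|w_{k-1}\|+a_k.$$

Now substitute $\sqrt q\|x_k\|\ge\alpha Z_k-\Lambda\|w_{k-1}\|$ and divide by $\rho$. ∎

**Theorem 1 (Global stability for every design).** Under Assumptions 1 and 2, for all $M\ge1$, $\lambda>0$, $x_0$ and $k\ge0$,

$$\|x_k\|_2\le\sqrt{\bar q/q}\;\rho^k\|x_0\|+(1+\gamma)\sqrt{\operatorname{tr}\Sigma_w}+\gamma\sqrt{\|\Sigma_\epsilon\|(d+2\log M)}.$$

*Proof.* The components $\Pi(\tilde U_k-\bar U_k)$ and $(I-\Pi)(\tilde U_k-\bar U_k)$ are orthogonal, and each has norm at most $G_k$. Thus $a_k\le\sqrt2\Lambda G_k$. Take $L^2$ norms in (15), use (2), and iterate. Finally, $\|x_k\|\le q^{-1/2}Z_k+\|w_{k-1}\|$. ∎

**Remark 1 (Plain shift).** Theorem 1 also holds, with other constants, for the rule $\bar U_{k+1}=S(x_k,\hat U_k)$. To see this, use

$$\tilde J=\sum_{i<N}(i+1)\ell(\xi_i,v_i)+(N+1)V_f(\xi_N).$$

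The shift lowers $\tilde J$ by at least $\sum_{i<N}\ell(\xi_i,v_i)+q\|\xi_N\|^2\ge q\tilde J/(\bar q(N+1))$. Since $\sqrt{\tilde J}$ is Lipschitz, it satisfies a recursion of the form (15), with $CG_k$ in place of $a_k$.

### C. Main Stability Theorem

The floor in Theorem 1 grows with $M$. The next theorem replaces it by one that can be made arbitrarily small at a fixed sampling covariance. Put

$$\bar\rho=\frac{1+\rho}2,\qquad\bar\varepsilon_\theta=M^{-\theta}+\sqrt{\lambda\log(1/\lambda)}+\sqrt{\tilde\lambda},\qquad\theta_*=\min\Big\{\frac1d,\ \frac{r\underline\sigma}{288\,q\gamma^2\|\Sigma_w\|}\Big\}.$$

Here $\underline\sigma$ is the least eigenvalue of $\Sigma_\epsilon$, and $\theta_*=1/d$ if $\Sigma_w=0$.

**Theorem 2 (Global stability with a vanishing floor).** Let Assumptions 1–4 hold. There are $\lambda_0\in(0,1]$ and $C$, depending only on the problem data, with the following property. If $M\ge1$, $\lambda\le1/2$ and $\tilde\lambda\le\lambda_0$, then for every $x_0$,

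$$\|x_k\|_2\le C\bar\rho^k\|x_0\|+(1+2\gamma)\sqrt{\operatorname{tr}\Sigma_w}+C\bar\varepsilon_{1/d}\qquad(k\ge0), \tag{16}$$

$$\mathbb E\|u_k-\pi^*(x_k)\|\le C\bar\varepsilon_{\theta_*}\exp\big(C\bar\rho^{2k}\|x_0\|^2\big)\qquad(k\ge1). \tag{17}$$

When $\nu=0$, the condition on the temperature does not involve $M$.

*Proof. Step 1: a pathwise recursion.* This step uses only Assumptions 1 and 2 and $\lambda\le1/2$. Put

$$a_k^\circ=\big(W(x_k,U_k^\circ)-W(x_k,\bar U_k)\big)_+.$$

By (6) with $V=\bar U_k$, we have $\|a_k^\circ\|_2\le C\varepsilon_{1/d}$. For $k\ge1$, let $\omega_k=a_k^\circ+\Lambda(\Delta_k-\chi Z_k)_+$. Then $a_k\le a_k^\circ+\Lambda\Delta_k\le\omega_k+\Lambda\chi Z_k$. With $\rho_1=\rho+(1-\rho)/4$, inequality (15) becomes

$$Z_{k+1}\le\rho_1Z_k+\rho^{-1}\big(2\Lambda\|w_{k-1}\|+\omega_k\big)\qquad(k\ge1). \tag{18}$$

No noise precedes time $0$, so we treat that time separately. Let $\omega_0=a_0^\circ+\langle(W(x_0,\cdot)-Z_0)_+\rangle$. Its second term is a conditional expectation of the first, so $\|\omega_0\|_2\le C\varepsilon_{1/d}$. By (3), $\Delta_0\le r^{-1/2}(2Z_0+\omega_0)$. Therefore

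$$Z_1\le Z_0+a_0^\circ+\Lambda\Delta_0\le C(\|x_0\|+\omega_0). \tag{19}$$

Finally, put $T_k=Z_k+\Lambda\|w_{k-1}\|\ge W(x_k,\bar U_k)$. By (3),

$$\|x_k\|,\|y_k\|\le\frac{T_k}{\sqrt q},\qquad\|\bar U_k\|,\|U^*(x_k)\|\le\frac{T_k}{\sqrt r},\qquad\|U_k^\circ\|\le\frac{T_k+a_k^\circ}{\sqrt r}. \tag{20}$$

*Step 2: proof of (16).* For $k\ge1$, Lemma 3 gives a constant $C_2$ with

$$\|\omega_k\|_2\le C\varepsilon_{1/d}+C_2\sqrt{\tilde\lambda}\,(1+\|Z_k\|_2). \tag{21}$$

Choose $\lambda_0$ so that $C_2\sqrt{\lambda_0}\le\rho(1-\rho)/4$. Then (18) implies

$$\|Z_{k+1}\|_2\le\bar\rho\|Z_k\|_2+2\Lambda\rho^{-1}\sqrt{\operatorname{tr}\Sigma_w}+C\bar\varepsilon_{1/d}.$$

Iterate from (19) and use $\|x_k\|\le q^{-1/2}Z_k+\|w_{k-1}\|$. This proves (16). With $X_k=\bar\rho^k\|x_0\|$, it also gives $\|T_k\|_2\le C(1+X_k)$.

*Step 3: a decomposition of $T_k$.* For $k\ge1$, iterating (18) pathwise gives

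$$T_k\le CX_k+\Xi_k+\mathcal R_k,$$

where

$$\Xi_k=\Lambda\|w_{k-1}\|+\frac{2\Lambda}\rho\sum_{i=1}^{k-1}\rho_1^{k-1-i}\|w_{i-1}\|,\qquad\mathcal R_k=C\sum_{i=0}^{k-1}\rho_1^{k-1-i}\omega_i.$$

The variable $\mathcal R_k$ is $\mathcal H_k$-measurable. By (21) and $\rho_1<\bar\rho$, it satisfies $\|\mathcal R_k\|_2\le C\bar\varepsilon_{1/d}(1+X_k)$.

The coefficients in $\Xi_k$ sum to at most $\frac32\sqrt q\,\gamma$. For $\Sigma_w\ne0$, Jensen's inequality and (F2) therefore give

$$\mathbb E\exp\Big(\frac{\Xi_k^2}{9q\gamma^2\|\Sigma_w\|}\Big)\le2^{n/2}. \tag{22}$$

If $\Sigma_w=0$, then $\Xi_k=0$.

*Step 4: proof of (17).* Put $e_k=\|[U_k^\circ]_0-\pi^*(x_k)\|$. Since $u_k$ is the weighted mean of the first blocks, $\mathbb E\|u_k-\pi^*(x_k)\|\le\mathbb Ee_k$. By (20), $\|e_k\|_2\le C(1+X_k)$. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb E\big[e_k\mathbf 1_{\{\mathcal R_k>1\}}\big]\le\|e_k\|_2\,\|\mathcal R_k\|_2\le C\bar\varepsilon_{1/d}(1+X_k)^2. \tag{23}$$

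On $\{\mathcal R_k\le1\}$, apply Lemma 4 to $U_k^\circ$ with $t=\varepsilon_{\theta_*}/2$. Bound the cost gap by (7), conditionally on $\mathcal F_k$. By (20), the offset there satisfies $\|z\|^2\le4T_k^2/(r\underline\sigma)$. Bound $H_t(x_k)$ conditionally on $\mathcal H_k$. This yields

$$\mathbb E\big[e_k\mathbf 1_{\{\mathcal R_k\le1\}}\big]\le C\varepsilon_{\theta_*}\,\mathbb E\Big[(1+T_k)^{\nu+2}\exp\Big(\frac{8\theta_*T_k^2}{r\underline\sigma}\Big)\mathbf 1_{\{\mathcal R_k\le1\}}\Big].$$

Absorb the polynomial by doubling the exponent. On this event $T_k^2\le2(CX_k+1)^2+2\Xi_k^2$, so the last expectation is at most

$$C\exp(CX_k^2)\;\mathbb E\exp\Big(\frac{32\theta_*\Xi_k^2}{r\underline\sigma}\Big).$$

By the definition of $\theta_*$ and (22), the final factor is at most $2^{n/2}$. Adding (23) proves (17). ∎

Smoothness and separation can be avoided if no explicit temperature is required. The level-set condition below holds, for example, when $f$, $\ell$ and $V_f$ are real-analytic.

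**Theorem 3 (Low temperature without separation).** Let Assumptions 1 and 2 hold. Suppose that, for every $x$, each level set of $J(x,\cdot)$ has Lebesgue measure zero. For each $M$ there is $\lambda(M)>0$, independent of $x_0$, such that:

(a) for $\lambda\le\lambda(M)$, the bound (16) holds with $M^{-1/d}$ in place of $\bar\varepsilon_{1/d}$;

(b) if $J(x,\cdot)$ also has a unique minimizer for every $x$, then for each $x_0$,

$$\lim_{M\to\infty}\ \sup_{\lambda\le\lambda(M)}\ \sup_{k\ge0}\ \mathbb E\|u_k-\pi^*(x_k)\|=0.$$

*Proof.* (a) Fix $M$, and for fixed $(x,\bar U)$ put $\Psi_\lambda(x,\bar U)=\mathbb E[G^2(1-\max_jp_j)]$. This function is continuous. The sample costs are almost surely distinct, so $\Psi_\lambda$ decreases to $0$ as $\lambda\downarrow0$. By Dini's theorem, the convergence is uniform on compact sets.

A variance is at most the second moment about any point. Taking the best sample as that point gives $\mathbb E[\Delta_k^2\mid\mathcal F_k]\le4\Psi_\lambda(x_k,\bar U_k)$. Also $\Delta_k\le2G_k$. For $L>0$, split according to whether $Z_k$ or $\|w_{k-1}\|$ exceeds $L$:

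$$\mathbb E(\Delta_k-\chi Z_k)_+^2\le\mathbb E(2G-\chi L)_+^2+4\,\mathbb EG^2\,\Pr(\|w_0\|>L)+4\sup\Psi_\lambda.$$

The supremum is over $\|x\|\le L+L/\sqrt q$ and $\|\bar U\|\le L/\sqrt r$.

Choose $L$ and then $\lambda(M)\le1/2$ so that, for $\lambda\le\lambda(M)$, both this bound and $\lambda\log(1/\lambda)$ are at most $M^{-2/d}$. Then $\|\omega_k\|_2\le CM^{-1/d}$ for all $k$. Now (18) and (19) prove (a), and they also give $\|T_k\|_2\le C(1+\|x_0\|)$.

(b) Fix $L,\tau>0$. By uniqueness, continuity and (3), a compactness argument gives $\delta>0$ such that

$$\|x\|\le L/\sqrt q\ \text{ and }\ W(x,U)\le\sqrt{J^*(x)}+\delta\quad\Longrightarrow\quad\|U-U^*(x)\|\le\tau.$$

On $\{T_k\le L\}$, use (20) and (6) with $V=U^*(x_k)$. Markov's inequality gives

$$\Pr(e_k>\tau)\le C(1+\|x_0\|)^2L^{-2}+C_L\,\delta^{-2}M^{-2/d},$$

where $C_L$ depends also on $L$. Thus $e_k\to0$ in probability as $M\to\infty$, uniformly in $k$ and $\lambda\le\lambda(M)$. By (20), $e_k$ is uniformly bounded in $L^2$, so the convergence also holds in mean. ∎

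### D. Inheritance of the Contraction Rate

We now add the contraction hypothesis of [3]. Let $d_{\mathcal M}$ be the geodesic distance of a metric with $\mu I\preceq\mathcal M(x)\preceq\bar\mu I$, and put $c=\sqrt{\bar\mu/\mu}$. We need only the following consequence of contraction at rate $\beta<1$:

$$d_{\mathcal M}\big(f(x,\pi^*(x)),0\big)\le\beta\,d_{\mathcal M}(x,0)\qquad\text{for all }x. \tag{24}$$

**Corollary 1 (Inheritance for all time).** Assume (24) and the hypotheses of Theorem 2. Suppose that $J(x_0,\cdot)$ has a unique minimizer, at which its Hessian is positive definite. Then, for all $k\ge0$,

$$\mathbb E\|x_k\|\le c\beta^k\|x_0\|+\frac c{1-\beta}\sqrt{\operatorname{tr}\Sigma_w}+C(x_0)\,\bar\varepsilon_{\theta_*}, \tag{25}$$

where $C(x_0)$ does not depend on $M$, $\lambda$ or $k$.

Under (24) and the hypotheses of Theorem 3(b), the same bound holds with a different last term. That term tends to $0$ as $M\to\infty$, uniformly in $k$ and $\lambda\le\lambda(M)$.

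*Proof.* Let $L_u$ be the Lipschitz constant of $f$ in $u$. By (24) and the triangle inequality,

$$d_{\mathcal M}(x_{k+1},0)\le\beta\,d_{\mathcal M}(x_k,0)+\sqrt{\bar\mu}\,\big(L_u\|u_k-\pi^*(x_k)\|+\|w_k\|\big).$$

Taking expectations and iterating gives (25) with last term

$$\frac{cL_u}{1-\beta}\sup_{i\ge0}\mathbb E\|u_i-\pi^*(x_i)\|.$$

Theorem 3(b) then proves the second claim.

For the first claim, (17) covers $i\ge1$. At $i=0$, there is $\sigma>0$ with $J(x_0,U)-J^*(x_0)\ge\sigma\|U-U^*(x_0)\|^2$ for all $U$. This holds near the minimizer by the Hessian condition, for large $U$ by (3), and in between by uniqueness. Hence (7) gives $\mathbb E\|u_0-\pi^*(x_0)\|\le C(x_0)\varepsilon_{\theta_*}$. ∎

### E. Sample Threshold

For a small target accuracy $\epsilon$, choose

$$M=\lceil\epsilon^{-1/\theta_*}\rceil,\qquad\lambda=\frac{\epsilon^2}{\log^{\max(1,\nu)}(1/\epsilon)}.$$

Then the conditions on $\lambda$ in Theorem 2 hold, and $\bar\varepsilon_{\theta_*}\le C\epsilon$. Neither parameter depends on how long the controller runs. When $\underline\sigma$ is large enough relative to $\|\Sigma_w\|$, the exponent is $\theta_*=1/d$.

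## V. Discussion

### A. Comparison with Yoon and Kim

| | [3, Theorem 1] | This paper |
|---|---|---|
| Times | $k\le T$ | All $k$ |
| Quantity bounded | Mean on a localization event | Root mean square, no localization |
| Contraction and uniqueness | Required | Not needed for Theorems 1, 2 or 3(a) |
| Rate under contraction | $\tilde\beta$, under a small-gain condition | $\beta$ (Corollary 1) |
| Bad-event floor | $\gamma_\eta\sqrt\eta$ | None |
| Sample count | Above a threshold depending on $\lambda$ and $T$ | No lower threshold for the state bounds |
| Nominal sequence | Any bounded predictable one | CLF warm start |
| Inputs | Bounded | Unconstrained |

### B. Limits of the Certificate

**Proposition 2.**

(a) Let $x_{k+1}=2x_k+u_k+w_k$ with $\Sigma_w>0$. If the MPPI inputs are saturated, or the nominal sequences lie in a fixed compact set, then $\mathbb E|x_k|\to\infty$ for every $x_0$, $M$ and $\lambda$.

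(b) There is a problem satisfying Assumptions 1–3 for which $\sup_{M,k}\mathbb E|x_k|=\infty$ for every $\lambda\le1/10$ and every sufficiently large $x_0$.

(c) For each $d$, the exponent $1/d$ in (16) cannot be increased, and (17) cannot hold in general with an exponent above $1/d$.

*Proof.* (a) In either case $\mathbb E[|u_k|\mid\mathcal F_k]\le b$ for some finite $b$, using (2) in the second case. Hence $\mathbb E[|x_{k+1}|-b\mid\mathcal F_k]\ge2(|x_k|-b)$. By Jensen's inequality, $\mathbb E(|x_k|-b)_+$ at least doubles at each step. It is positive at $k=1$.

(b) Take $N=1$, $u=(v,s)$, $\Sigma_\epsilon=I$, $\Sigma_w=0$ and

$$f=3x+s-12\big(\sqrt{1+v^2}-1\big),\quad\ell=x^2+v^2+s^2,\quad V_f=10x^2,\quad\kappa_f(x)=(0,-3x).$$

Assumptions 1–3 hold, and $\bar U_k=\kappa_f(x_k)$.

Consider the infinite-sample update at $x>0$. Symmetry gives $\langle v\rangle=0$. On the unit ball around $(x/4,0)$ we have $J\le x^2+x^2/16+C(1+x)$. By (8), that ball has sampling probability at least $c_2e^{-5x^2}$. Jensen's inequality gives $\langle J\rangle\le-\lambda\log\mathbb Ee^{-J/\lambda}$, so

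$$\langle s\rangle^2\le\langle J\rangle-x^2\le(1/16+5\lambda)x^2+C(1+x)\le x^2$$

for large $x$. The next state is therefore at least $2x$.

The infinite-sample update is continuous in $x$. By Chebyshev's inequality, the finite-sample update converges to it in probability, uniformly over compact sets of states. Induction on $k$ and Fatou's lemma give $\liminf_{M\to\infty}\mathbb E|x_k|\ge2^kx_0$.

(c) Take $N=1$, $n=m=d$, $f(x,u)=u$, $\ell=\|x\|^2+\|u\|^2$, $V_f=\|x\|^2$, $\kappa_f=0$ and $\Sigma_w=0$. Assumptions 1–4 hold with $\nu=0$, and $\bar U_k=0$ and $\pi^*=0$. As $\lambda\to0$, we have $\|x_{k+1}\|=\|u_k\|\to\min_j\|\mathcal E^j\|$. Since $\Pr(\min_j\|\mathcal E^j\|\le t)\le CMt^d$, this limit has mean at least $M^{-1/d}/C$. Fatou's lemma finishes the proof. ∎

### C. Scope

Our hypotheses do not contain those of [3]. We require costs of quadratic type, access to $\kappa_f$ and unconstrained inputs. Part (a) shows that the last requirement cannot be dropped in general.

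At fixed $\lambda$, the Monte Carlo term of [3] decays like $M^{-1/2}$, with a constant depending on $\lambda$ and on the localization set. Our rate is slower when $\theta_*<1/2$, but it is uniform in $\lambda$ and in time. The constants in Theorem 2 are not optimized. Under Proposition 1(b), they deteriorate as $\Sigma_w$ becomes singular.

## VI. Examples

### A. The Pendulum of [3]

With state $x=(\phi,\dot\phi)$, the plant has

$$f_0(x)=(\phi+0.1\dot\phi,\ 0.6\dot\phi-0.981\sin\phi),\qquad B=(0,0.1)^\top,$$

and the cost weights are $Q=\operatorname{diag}(50,20)$ and $R=10^{-3}$. Let $P$ and $K_{\rm lq}$ be the Riccati solution and LQR gain of the linearization. Double the terminal cost to $V_f=2x^\top Px$, and set

$$\kappa_f(x)=-K_{\rm lq}x-9.81(\phi-\sin\phi).$$

This feedback produces the linear LQR closed loop, so $V_f$ falls by $2x^\top Qx+2R(K_{\rm lq}x)^2$. Since $|\phi-\sin\phi|\le2|\phi|$,

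$$\ell(x,\kappa_f(x))\le x^\top Qx+2R(K_{\rm lq}x)^2+0.8\phi^2.$$

Thus Assumption 1 holds globally. Also $\det A(x)=0.6+0.0981\cos\phi>0.5$.

Without saturation, Theorems 1 and 3(a) apply for any $\Sigma_w$, and Theorem 2 applies for $\Sigma_w\succ0$. No contraction metric has to be found.

### B. An Unstable Plant with Discontinuous MPC

Take $f_0(x)=2x+\sin x$, $B=1$, $\ell=x^2+u^2$, $V_f=10x^2$, $\kappa_f=-f_0$, $N=2$ and $\Sigma_w>0$. Since $|f_0(x)|\le3|x|$ and $f_0'\ge1$, Assumptions 1–4 hold.

Eliminating $v_1$ shows that the optimal successor state minimizes $\Phi(\xi)-2f_0(x)\xi$, where

$$\Phi(\xi)=2\xi^2+\tfrac{10}{11}f_0(\xi)^2.$$

The successor is $0$ at $x=0$ and tends to infinity with $x$. It never equals $5\pi/2$, because

$$\Phi''(5\pi/2)=4+\tfrac{20}{11}(3-5\pi)<0.$$

Every choice of $\pi^*$ is therefore discontinuous. Hence the minimizer is not unique at some state, and the exact closed loop is not contracting. The hypotheses of [3] fail, as does the uniqueness hypothesis of [5]. Theorem 2 still gives global practical stability and tracking of $\pi^*$ at all times $k\ge1$.

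## VII. Conclusion

For unconstrained Lipschitz plants with costs of quadratic type and a global CLF, a warm start built from the CLF feedback makes finite-sample MPPI practically stable in mean square, globally and for all time. Under smoothness, separation and low temperature, the sampling floor is polynomially small, even when exact MPC is discontinuous. When exact MPC contracts and has a unique nondegenerate minimizer at the initial state, MPPI then inherits its rate and noise gain without localization. Extending these results to constrained inputs, on plants where bounded inputs can stabilize, remains open.
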